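\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb E}

\title{The Value of a Gameable Screen and the Supply of Referees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A journal has too few referees, and an automated screen whose report
authors can change at a flat cost. What is the most its stamp can be worth? I
take quality to be binary, referees to be accurate and reports to be
inconclusive, and I search over all the rules the journal can commit to and all
their equilibria. The answer turns on one threshold in referee capacity. Below
it, a screen that is free to game adds nothing, and the value of the stamp at a
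small gaming cost is given by an exact linear formula. Above it, the screen adds
value even when gaming is free, but it must then be used backwards: worse
reports get a higher chance of acceptance without review. For smoothly
distributed reports, the first unit of gaming cost has infinite marginal value
above the threshold. I give the threshold in closed form for pass--fail screens
and bound it for all others. Whether it lies below full coverage depends only on
the share of good work and on the worst report the screen can issue.
\end{abstract}

\noindent\textbf{Keywords:} certification; peer review; gaming; costly
verification; artificial intelligence

\section{Introduction}

A journal that checks manuscripts with software must expect its authors to run
the same software first. \citet{fourie2026} studies what this does to the
journal's stamp. In his model referees reach a fraction $p$ of submissions, and
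the stamp is worth its premium: the expected quality of a stamped paper less
that of an unstamped one. The unread papers are either rejected or decided by a
screen. If authors can repair a failing report at cost $\kappa$, and some but
not all of them do, the premium net of any display fee is $\kappa/(1-p)$,
whatever the screen's accuracy. If all of them do, the journal is simply
accepting what it cannot read. Rejecting is then better precisely when good
papers are a minority.

Those conclusions concern one use of the screen, in which its verdict stands in
for a referee's. A journal has others. It could let the report decide who gets a
referee, or attach a different chance of acceptance to each report. This paper
asks how much the stamp can be worth once all such rules are allowed, and when
the screen contributes anything. One might expect that a screen anyone can pass
for free is useless, and that any use it has is greatest where referees are
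fewest. The first expectation can fail, and the second has the direction wrong.

I keep Fourie's binary quality, accurate referees and single public stamp. The
screen may issue any number of reports, none of them conclusive. An author
learns her report and can change it, in either direction, for $\kappa$. The
journal commits to its rule, and I compute the highest premium that any rule
supports in equilibrium.

The answer is organised by a threshold $p^\dagger$ in referee capacity. Suppose
first that repair is free. Below the threshold nothing beats the better of
rejecting all unread papers and accepting them all. Above it the screen raises
the premium, and every optimal rule uses it backwards. Better reports bring a
higher chance of meeting a referee, and worse reports a higher chance of being
stamped unread. That chance persuades the author of a flagged paper to stay out
of the queue. The threshold is always positive. It is below one exactly when
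\[
 a(1-a)<\min\{\pi,1-\pi\}^2,
\]
where $\pi$ is the share of good papers and $a$ is that share among papers with
the worst report. For a pass--fail screen both the threshold and the best
premium have closed forms. If half of all papers are good, and the screen passes
95 per cent of good papers and 20 per cent of bad ones, the threshold is 0.226.
With referees for half the papers, this screen lifts the premium from 0.667 to
0.801, although anyone can pass it for nothing.

The same threshold governs what a cost of repair is worth. Below it, for small
$\kappa$ and $\pi\leq1/2$, the best premium is exactly
\[
 \frac{1-\pi+\kappa D}{1-\pi p},
\]
where $D$ is an explicit measure of the bad news the screen can deliver. A
similar formula holds for $\pi>1/2$. The gain is thus the product of what the
screen costs to pass and what it detects. Above the threshold, if reports have a
smooth positive density, the gain is at least of order $\kappa^{2/3}$, and no
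linear formula can hold.

The paper draws on three literatures. The first concerns congested review.
Besides \citet{fourie2026}, who compares fixed rules, it includes work on
submission quotas \citep{lawford2026} and on editorial menus when reviewer
supply responds to them \citep{achim2026}. In \citet{tang2026}, authors
volunteer for a rejection lottery because they care about the literature. The
lottery here awards acceptances, and authors care only about their own price.
\citet{bichler2026} give a condition under which automated screening complements
human endorsement through authors' effort. Here quality is fixed, and the
complementarity comes from the pricing of the two pools.

The second concerns verification without transfers \citep{benporath2014},
including limits on the number of checks \citep{erlanson2024}. Letting an agent
choose between scrutiny and a compromise is the logic of plea bargaining
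\citep{grossman1983,siegel2023}, and \citet{khalfan2023} derives a mechanism of
this shape for a principal who pays to inspect an imperfectly informed agent. I
claim no novelty for that device, nor for the use of extreme points to find
optimal mechanisms \citep{manelli2007}. The difference lies in the objective.
The premium is a gap between two posterior means, like honour net of stigma in
\citet{benabou2006}, so it is not linear in the allocation. It is also the prize
for which authors game. The threshold and the exact values are the new results.

The third concerns manipulable data. A designer can gain by committing to
underuse such data \citep{frankel2022,ball2025}, by building a test around
falsification \citep{perezrichet2022}, or by auditing \citep{estornell2020}. A
flat cost of repair turns out to act like approximate incentive compatibility.
\citet{balseiro2021} show that a seller facing a smooth revenue curve can gain
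on the order of $\varepsilon^{2/3}$ from slack $\varepsilon$ by randomising near
the optimal price. The exponent in my last proposition and the idea behind its
construction are theirs. What I add is that such gains are available on one side
of $p^\dagger$ and unavailable on the other.

Section 2 describes the model and Section 3 the outcomes a rule can deliver.
Section 4 treats free repair and Section 5 costly repair. Section 6 concludes.
Proofs are in Appendix A, and Appendix B examines the assumptions.

\section{The model}

A unit mass of papers is submitted. Each has quality $q\in\{0,1\}$, and a share
$\pi$ are good. Write $\mu=\min\{\pi,1-\pi\}$.

The screen issues a report on each manuscript. I label a report by the
probability $\theta$ that an unaltered paper receiving it is good, so that
$\E[\theta]=\pi$. The set of reports is the support of $\theta$, with least
element $a$ and greatest element $b$. Throughout,
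\[
 0<a<\pi<b<1.
\]
The screen is therefore informative and never conclusive. A \emph{pass--fail}
screen has only the reports $a$ and $b$. If it passes good papers with
probability $\alpha$ and bad ones with probability $\beta$, a share
$\lambda=\pi\alpha+(1-\pi)\beta$ pass and $a=\pi(1-\alpha)/(1-\lambda)$.

An author sees her report and knows nothing else about $q$. For a cost
$\kappa\geq0$ she can alter the manuscript so that it produces any other report.
Following \citet{fourie2026} I call this repair, although I also let her make
the report worse. Repair is unobserved and leaves $q$ unchanged.

The journal commits to a \emph{rule}, which assigns to each report a
\emph{track} $(r,y)$ with $r,y\geq0$ and $r+y\leq1$. With probability $r$ the
paper goes to a referee and is stamped if and only if it is good. With
probability $y$ it is stamped unread. Otherwise it is rejected unread. An author
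whose true report is $\theta$ is thus stamped with probability $y+\theta r$.

Readers see only whether a paper is stamped, and displaying the stamp is free.
They pay the expected qualities $P_C$ for stamped and $P_N$ for unstamped
papers. The premium is $\Pi=P_C-P_N$. In an equilibrium, authors maximise their
expected price net of repair costs, prices follow Bayes' rule, both pools have
positive mass, and at most $p\in(0,1)$ papers are refereed. Let $V(p,\kappa)$ be
the supremum of $\Pi$ over all rules and their equilibria. A rule that attains
it is \emph{optimal}.

\section{What a rule can deliver}

Call a rule \emph{$\varepsilon$-compatible} if
\begin{equation}
 y(\theta)+\theta r(\theta)\geq y(\theta')+\theta r(\theta')-\varepsilon
 \qquad\text{for all reports }\theta,\theta'.
 \label{eq:ic}
\end{equation}

\begin{lemma}[Equilibrium]\label{lem:eq}
A premium $\Pi>0$ arises in some equilibrium if and only if it is the premium,
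when nobody repairs, of a $(\kappa/\Pi)$-compatible rule with $\E[r]\leq p$.
\end{lemma}

I consider only such rules from now on. The slack $\kappa/\Pi$ shrinks as the
stamp becomes more valuable, since a larger prize is more tempting.

For a given rule, write $m=\E[y+\theta r]$ for the stamped mass,
$H=\E[\theta(y+r)]$ for the mass of good papers stamped, and $R=\E[r]$ for the
refereed mass. The two errors are $B=m-H$, bad papers stamped, and $G=\pi-H$,
good papers unstamped. The covariance between quality and the stamp is
$C=H-\pi m$. Bayes' rule gives
\begin{equation}
 \Pi=\frac{C}{m(1-m)}
 =\frac{1-\pi}{1-m}-\frac{B}{m(1-m)}
 =\frac{\pi}{m}-\frac{G}{m(1-m)}.
 \label{eq:premium}
\end{equation}

\begin{lemma}[The price of two errors]\label{lem:errors}
Whenever $\Pi>0$,
\begin{equation}
 \frac1\Pi-1=\frac{B}{\pi}+\frac{G}{1-\pi}+\frac{BG}{\pi(1-\pi)\,C}.
 \label{eq:errors}
\end{equation}
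\end{lemma}

Each error has a fixed price, and there is a surcharge for making both. The
surcharge is heavy when $C$ is small, that is, when the journal does little
sorting.

Two rules avoid it. \emph{Strict verification} gives every paper the track
$(p,0)$, and \emph{unfiltered acceptance} gives every paper $(p,1-p)$. Their
premiums are $(1-\pi)/(1-\pi p)$ and $\pi/[1-(1-\pi)p]$. The larger is
\begin{equation}
 \Pi_0(p)=\frac{1-\mu}{1-\mu p},\qquad\text{with}\qquad
 \frac1{\Pi_0(p)}-1=\frac{\mu}{1-\mu}(1-p).
 \label{eq:bench}
\end{equation}
No rule that ignores the screen does better. A constant track has
$B=(1-\pi)y$ and $G=\pi(1-r-y)$, so the first two terms of \eqref{eq:errors}
already sum to at least $\mu(1-p)/(1-\mu)$.

To describe the rules that use a freely gamed screen, define the \emph{offer}
$t\in[0,1]$. It lets the author choose between a referee for certain and a
lottery that stamps her paper unread with probability $t$. Authors with
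$\theta>t$ take the referee and those with $\theta<t$ take the lottery. Each
offer has two versions, according to which option $\theta=t$ takes. Offer $0$
referees everything and offer $1$ stamps everything. \emph{Desk rejection} gives
everyone the track $(0,0)$.

\begin{lemma}[Offers]\label{lem:offers}
A rule is $0$-compatible if and only if it is a mixture of offers and desk
rejection.
\end{lemma}

\section{Free repair and the capacity threshold}

An offer saves referees for the more promising papers. But its lottery stamps
some bad papers and turns away some good ones, and so incurs the surcharge. The
first result says when the saving is worth it.

\begin{proposition}[The capacity threshold]\label{prop:threshold}
Let $\kappa=0$. An optimal rule exists, and there is a number
$p^\dagger\in[0,1]$ such that $V(p,0)>\Pi_0(p)$ if and only if $p>p^\dagger$.
\begin{enumerate}
\item[(i)] If $p<p^\dagger$, the only optimal rules, up to null sets, are strict
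verification when $\pi\leq1/2$ and unfiltered acceptance when $\pi\geq1/2$.
\item[(ii)] If $p>p^\dagger$, every optimal rule makes both kinds of error. Its
chance of review $r$ is nondecreasing in the report, its chance of an unread
stamp $y$ is nonincreasing, and neither is constant. Some optimal rule is a
mixture of at most two components, each an offer or desk rejection.
\end{enumerate}
\end{proposition}

The reason for a single threshold is visible in \eqref{eq:errors}. Extra
referees can be used to shrink both errors by a common factor. The first two
terms shrink by that factor, as does the benchmark \eqref{eq:bench}, but the
surcharge shrinks at least by its square. A rule that uses the screen therefore
gains more from extra referees than one that ignores it.

To locate the threshold, define
\[
 \lambda=\frac{\pi-a}{b-a},\qquad
 \rho=\frac{a(1-a)}{\pi(1-\pi)},\qquad
 \underline p=\min\left\{1,\ \max\left\{
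 \frac{\lambda\rho}{\mu(1+\lambda\rho)},\ \frac1\mu-\frac1\rho\right\}\right\},
\]
and
\[
 \Pi_1(p)=
 \begin{cases}
 [1-(1-\lambda)\rho]\,\Pi_0(p/\lambda),&p\leq\lambda,\\
 1-(1-p)\rho,&p\geq\lambda.
 \end{cases}
\]
For a pass--fail screen, $\lambda$ is the pass rate as before.

\begin{proposition}[Where the threshold lies]\label{prop:where}
For a pass--fail screen,
\[
 V(p,0)=\max\{\Pi_0(p),\Pi_1(p)\}\qquad\text{and}\qquad p^\dagger=\underline p.
\]
For every screen, $V(p,0)\leq\max\{\Pi_0(p),\Pi_1(p)\}$ and
\begin{equation}
 \underline p\ \leq\ p^\dagger\ \leq\ \frac{\rho}{\mu(1+\rho)}.
 \label{eq:bounds}
\end{equation}
\end{proposition}

The rule behind $\Pi_1$ is built on the offer $a$. Passing papers go to
referees. Failing papers are stamped unread with probability $a$, the chance a
referee would have given them. Spare referees, if there are any, read failing
papers. If referees are too few even for the passes, the offer is made to a
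random fraction $p/\lambda$ of authors. The others are all rejected when
$\pi\leq1/2$ and all stamped when $\pi>1/2$.

\begin{corollary}[The worst report]\label{cor:worst}
For every screen $p^\dagger>0$. Moreover, $p^\dagger<1$ if and only if
$a(1-a)<\mu^2$.
\end{corollary}

A sufficiently crowded journal thus has no use for a given screen once it can be
gamed for free. Whether any journal has a use for it depends on how damning its
worst report is, and not on how often that report occurs.

The running example of \citet{fourie2026} has $p=0.25$, $\alpha=0.75$ and
$\beta=0.20$. At $\pi=0.2$ that screen has $a(1-a)=0.067>0.04$, so under free
repair it is useless at every capacity. At $\pi=0.5$ its threshold is $0.622$,
far above the journal's coverage. Raising $\alpha$ to $0.95$ lowers this
threshold to $0.226$ and gives the numbers quoted in the introduction. Finer
reports, however, can lower the premium, as Appendix~\ref{app:finer} shows.

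\section{Costly repair}

A positive repair cost lets the journal treat reports differently without paying
authors in lottery tickets. Define
\[
 D_R=\E\left[\frac{(\pi-\theta)^+}{\theta}\right],\qquad
 D_U=\E\left[\frac{(\pi-\theta)^+}{1-\theta}\right],\qquad
 \widehat V=\frac{1-\mu+\kappa D}{1-\mu p},
\]
where $D=D_R$ if $\pi\leq1/2$ and $D=D_U$ otherwise. With
$\varepsilon=\kappa/\widehat V$, the \emph{tilted rule} is
\begin{equation}
 \begin{aligned}
 r(\theta)&=\bar r-\frac{\varepsilon}{\theta}\,\mathbf 1\{\theta<\pi\},
 &y&=0,&&\text{if }\pi\leq1/2,\\
 r(\theta)&=\bar r+\frac{\varepsilon}{1-\theta}\,\mathbf 1\{\theta<\pi\},
 &y&=1-r,&&\text{if }\pi>1/2,
 \end{aligned}
 \label{eq:tilt}
\end{equation}
with $\bar r$ chosen so that $\E[r]=p$. It is \emph{feasible} if $0\leq r\leq1$,
as it is for all small $\kappa$. When unread papers are rejected, a referee is a
favour, and below-average reports get less of it. When they are accepted, a
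referee is a threat, and below-average reports get more. In both cases their
authors are left just unwilling to repair.

\begin{proposition}[Below the threshold]\label{prop:below}
The tilted rule is optimal, and
\begin{equation}
 V(p,\kappa)=\frac{1-\mu+\kappa D}{1-\mu p},
 \label{eq:exact}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] $p<p^\dagger$ and $\kappa\leq\kappa_0$, for some $\kappa_0>0$ that
depends on $p$ and on the distribution of reports;
\item[(ii)] $\pi\leq1/2$, the tilted rule is feasible, and
$\widehat V\leq a(1-a)/\pi^2$.
\end{enumerate}
\end{proposition}

Equation \eqref{eq:exact} has no remainder term. For a pass--fail screen with
$\pi\leq1/2$ it reads
\[
 V(p,\kappa)=\frac{1-\pi}{1-\pi p}
 \left[1+\kappa\,\frac{(\alpha-\beta)(1-\lambda)}{1-\alpha}\right].
\]
The cost of passing and the screen's power to separate multiply each other. When
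$\pi\leq1/2$ the tilted rule also stamps no bad paper. In that range the
conflict between a clean stamp and a valuable one, which \citet{fourie2026}
finds between fixed rules, disappears.

In the running example with $\pi=0.2$, part (ii) gives $V=0.842+1.278\kappa$ for
all $\kappa\leq0.053$. Take $\kappa=0.04$. If the screen decides the unread
papers, every flagged author repairs and the premium is $0.250$
\citep[Proposition 3]{fourie2026}. Strict verification yields $0.842$. The
tilted rule referees 68 per cent of passing papers and 6 per cent of failing
ones, and yields $0.893$.

Above the threshold a small cost can do much more.

\begin{proposition}[Above the threshold]\label{prop:above}
Suppose reports have a positive, continuously differentiable density on $[a,b]$,
and $p>p^\dagger$. Then there is $c>0$ such that, for all small $\kappa$,
\[
 V(p,\kappa)\geq V(p,0)+c\,\kappa^{2/3}.
\]
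\end{proposition}

For such screens the marginal value of the repair cost at $\kappa=0$ is
$D/(1-\mu p)$ below $p^\dagger$ and infinite above it. Above the threshold the
journal already runs a lottery, so some authors are almost indifferent between
it and a referee. A slight obstacle to repair keeps many of them out of the
queue, and the referees they release are worth more elsewhere.

\section{Conclusion}

What a journal can get from a screen that its authors hold depends on how many
referees it has. Below a threshold, the screen is worth nothing when gaming is
free, and a small cost of gaming is best spent on tilting the assignment of
referees. Above the threshold, the screen is useful even when gaming is free,
because it tells authors whether a referee is worth asking for. A freely gamed
screen is therefore no remedy for the most crowded journals.

The results have limits. They assume commitment, accurate referees, a common
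repair cost and a single stamp with no second venue. They describe the best
equilibrium, in which indifferent authors do as the rule intends, and other
equilibria may exist. Proposition~\ref{prop:above} is only a lower bound, and
for positive repair costs I have determined $V$ only in the cases of
Proposition~\ref{prop:below}. Finally, the premium measures what an author gains
from the stamp. A rule that maximises it need not maximise welfare.

\appendix

\section{Proofs}

Write $\sigma^2=\pi(1-\pi)$ and $A=a(1-a)$.

\begin{proof}[Proof of Lemma~\ref{lem:eq}]
Given an equilibrium, let $(r(\theta),y(\theta))$ be the expected track of an
author whose true report is $\theta$. Used without repair, this rule gives the
same premium and refereed mass. The author's equilibrium payoff is at most
$P_N+\Pi[y(\theta)+\theta r(\theta)]$. By producing the reports that $\theta'$
produces, she obtains at least $P_N+\Pi[y(\theta')+\theta r(\theta')]-\kappa$.
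This gives \eqref{eq:ic} with $\varepsilon=\kappa/\Pi$. Conversely, that
inequality says that no repair is profitable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:errors}]
We have $m=\pi+B-G$ and $C=\sigma^2-\pi B-(1-\pi)G$. Put $Q=(1-\pi)B+\pi G$.
Expanding gives
\[
 m(1-m)-C=Q-(B-G)^2,\qquad Q(\sigma^2-C)=\sigma^2(B-G)^2+BG.
\]
Hence $\sigma^2[m(1-m)-C]=QC+BG$. Divide by $\sigma^2C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:offers}]
Offers and desk rejection are $0$-compatible, and so are their mixtures.
Conversely, take a $0$-compatible rule and let
$W(x)=\sup_{\theta}[y(\theta)+xr(\theta)]$ on $[0,1]$. This function is convex
with slopes in $[0,1]$. Define a measure on $[0,1)$ by $\nu[0,x]=W'(x+)$. Then
\[
 W(x)=W(1)-W'(1-)+\int_{[0,1)}\max\{x,t\}\,d\nu(t).
\]
Because $y\geq0$, we have $W(x)\geq xW(1)$, so $W(1)-W'(1-)\geq0$. Give offer
$1$ this weight and the other offers the weights $\nu$. The total is
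$W(1)\leq1$; give the remainder to desk rejection. The track of $\theta$ is a
supporting line of $W$ at $\theta$, so
$\nu[0,\theta)\leq r(\theta)\leq\nu[0,\theta]$. Split any atom at $\theta$
between the two versions of that offer so that the mixture referees $\theta$
with probability $r(\theta)$. The mixture stamps $\theta$ with probability
$W(\theta)$, so it also reproduces $y(\theta)$.
\end{proof}

The next lemma collects what is needed about optimal rules under free repair.

\begin{lemma}\label{lem:dual}
Let $\kappa=0$.
\begin{enumerate}
\item[(a)] An optimal rule exists, and one can be chosen with at most two
components.
\item[(b)] Fix an optimal rule and put $\tau=(1-m)P_C+mP_N$. The rule has $R=p$,
and for some $\gamma>0$ it maximises $L=H-\tau m-\gamma R$ over all
$0$-compatible rules. So does almost every component of its mixture.
\item[(c)] If an offer maximises $L$ and both its options are taken by a
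positive mass, the mean report of its lottery takers is below $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The triples $(H,m,R)$ of offers and desk rejection form a compact set, since
the one-sided limits in $t$ are the two versions of offer $t$. By
Lemma~\ref{lem:offers}, the triples of $0$-compatible rules form its convex hull
$Z$, which is compact. By \eqref{eq:premium},
\begin{equation}
 \Pi\leq\min\left\{\frac{1-\pi}{1-m},\frac{\pi}{m}\right\}.
 \label{eq:edge}
\end{equation}
As $\Pi_0(p)>1-\mu$, rules with $\Pi\geq\Pi_0(p)$ have $m$ bounded away from $0$
and $1$. The maximum is therefore attained.

On $Z\cap\{R\leq p\}$ the function $H-\pi m-V(p,0)\,m(1-m)$ is nonpositive and
vanishes at an optimum. It is a linear function plus a strictly convex function
of $m$. If we write an optimum as a mixture of extreme points of this set, all
of them must therefore have the same $m$ and be optimal. An extreme point of the
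intersection of a compact convex set with a closed half-space is a mixture of at
most two extreme points of that set \citep{dubins1962}.

(b) We have $\tau=\pi+\Pi(1-2m)$ and $P_N<\tau<P_C$. At the optimum,
\begin{equation}
 d\Pi=\frac{dH-\tau\,dm}{m(1-m)}.
 \label{eq:gradient}
\end{equation}
The feasible set is convex, so the optimum maximises $H-\tau m$ on it. Desk
rejection has $R<p$, so the constraint $R\leq p$ has a multiplier $\gamma\geq0$.
Without that constraint, $H-\tau m=(1-\tau)H-\tau B$ is maximised only when
$B=G=0$. No report is conclusive, so this requires $R=1$. Thus $\gamma>0$ and
$R=p$. The claim about components follows because $L$ is linear.

(c) A paper contributes $\theta(1-\tau)-\gamma$ to $L$ if refereed and
$\theta-\tau$ if stamped unread. Let $\theta_0<\theta_1$ be the mean reports of
lottery takers and of refereed authors under offer $t$. Comparing this offer
with offers $0$ and $1$ gives
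\[
 \gamma\geq\theta_0(1-\tau)-t(\theta_0-\tau),\qquad
 (1-R)(1-t)(\tau-\theta_0)+R[\tau(1-\theta_1)-\gamma]\geq0.
\]
If $\theta_0\geq\tau$, the first inequality gives $\gamma\geq\tau(1-\theta_0)$
and the second gives $\gamma\leq\tau(1-\theta_1)$. These contradict
$\theta_0<\theta_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Take an optimal rule at $p$, and let $p<p'<1$. Give it weight
$\zeta=(1-p')/(1-p)$ and give offer $0$ the remainder. The mixture is
$0$-compatible and referees $p'$ papers. Its errors are $\zeta B$ and $\zeta G$,
and its covariance is $\zeta C+(1-\zeta)\sigma^2\geq C$. By \eqref{eq:errors}
its premium $\Pi'$ satisfies
\begin{equation}
 1/\Pi'-1\leq\zeta\,(1/\Pi-1),\qquad\text{strictly if }BG>0.
 \label{eq:mix}
\end{equation}
By \eqref{eq:bench}, $1/\Pi_0-1$ is multiplied by exactly $\zeta$. So
$V(p,0)>\Pi_0(p)$ implies $V(p',0)>\Pi_0(p')$. Mixing in a little desk rejection
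shows that the strict inequality also holds at capacities slightly below $p$.
The set on which it holds is therefore a possibly empty interval
$(p^\dagger,1)$.

By \eqref{eq:ic} with $\varepsilon=0$, two reports that share the value of any
one of $r$, $y$ and $r+y$ have the same track. If $B=0$ then $y=0$ almost
everywhere, and if $G=0$ then $r+y=1$ almost everywhere. In either case the rule
ignores the screen.

For (i), an optimal rule with $BG>0$ would by \eqref{eq:mix} give
$V(p',0)>\Pi_0(p')$ at $p'\in(p,p^\dagger)$, which is impossible. So $BG=0$, and
with $R=p$ the rule is strict verification or unfiltered acceptance. Comparing
their premiums gives the claim. For (ii), an optimal rule beats $\Pi_0(p)$, so
it cannot ignore the screen. Hence $BG>0$ and neither $r$ nor $y$ is constant.
Monotonicity holds for each offer and so for mixtures. The last claim is
Lemma~\ref{lem:dual}(a).
\end{proof}

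\begin{proof}[Proof of Proposition~\ref{prop:where}]
\emph{Pass--fail screens.} An offer that separates the two reports has
$t\in[a,b]$. If it maximises $L$, Lemma~\ref{lem:dual}(c) gives $a<\tau$. Then
$L$ is strictly decreasing in $t$ among separating offers, so $t=a$. Call this
offer $T$. An offer that does not separate coincides with offer $0$ or with a
mixture of offer $1$ and desk rejection. An optimal rule thus mixes desk
rejection, offer $1$, offer $0$ and $T$, with $R=p$. The convexity argument of
Lemma~\ref{lem:dual}(a), applied to the four weights, shows that two of them
suffice.

The best pair without $T$ gives $\Pi_0(p)$. The offer $T$ has
\[
 R=\lambda,\qquad m=\pi,\qquad B=G=(1-\lambda)A,\qquad
 C=\sigma^2[1-(1-\lambda)\rho].
\]
For $p\leq\lambda$ it gets weight $s=p/\lambda$, and is paired with desk
rejection or offer $1$. The covariance is multiplied by $s$, and $m=s\pi$ or
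$1-m=s(1-\pi)$ respectively. The better premium is
$[1-(1-\lambda)\rho]\Pi_0(s)$. For $p\geq\lambda$ it is paired with offer $0$,
which gives $m=\pi$, $B=G=(1-p)A$ and premium $1-(1-p)\rho$. This proves the
formula for $V$.

Rearranging, $\Pi_1(p)>\Pi_0(p)$ is equivalent to
$p>p_1=\lambda\rho/[\mu(1+\lambda\rho)]$ when $p\leq\lambda$, and to
$p>p_2=1/\mu-1/\rho$ when $p\geq\lambda$. Since
\[
 p_1-\lambda=\frac{\lambda\rho}{1+\lambda\rho}\,(p_2-\lambda),
\]
either $p_2\leq p_1\leq\lambda$ or $\lambda<p_1<p_2$. In both cases
$p^\dagger=\underline p$.

\emph{The lower bound on $p^\dagger$.} Take any screen and an offer $t\in[a,b]$.
Let $\phi(\theta)$ be the indicator of taking the referee, and put
\[
 r_a=\frac{\E[\phi(\theta)(b-\theta)]}{b-\pi},\qquad
 r_b=\frac{\E[\phi(\theta)(\theta-a)]}{\pi-a}.
\]
As $\phi$ is nondecreasing, $r_a\leq\E[\phi]\leq r_b$. On the pass--fail screen
with reports $a$ and $b$, give report $j$ the track $(r_j,t(1-r_j))$. This rule
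is $0$-compatible because $a\leq t\leq b$. For every affine function $\psi$,
\[
 \E[\phi(\theta)\psi(\theta)]=(1-\lambda)r_a\psi(a)+\lambda r_b\psi(b),
\]
and likewise with $1-\phi$ and $1-r_j$. So the rule has the same $(H,m,R)$ as
the offer. Offers outside $[a,b]$ ignore the screen. By Lemma~\ref{lem:offers},
the pass--fail screen can therefore reproduce every $0$-compatible outcome. This
bounds $V$ and gives $p^\dagger\geq\underline p$.

\emph{The upper bound on $p^\dagger$.} Let $p<p^\dagger$. The optimal rule mixes
offer $0$ with desk rejection or with offer $1$, and both components maximise
$L$. In the first case $\gamma=\pi(1-\tau)$ and $1-\tau=m\Pi$. In the second
$\gamma=(1-\pi)\tau$ and $\tau=(1-m)\Pi$. Either way
$\gamma=\sigma^2\mu p/(1-\mu p)$. For $t>a$, let $\theta_0\in[a,t]$ be the mean
report of the lottery takers. Offer $0$ is at least as good as offer $t$, so
$\gamma\leq\theta_0(1-\tau)-t(\theta_0-\tau)$. Letting $t\downarrow a$ gives
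$\gamma\leq A$, which is $p\leq\rho/[\mu(1+\rho)]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Since $a>0$, we have $\underline p>0$. The condition $A<\mu^2$ is equivalent to
$\rho<\mu/(1-\mu)$. If it holds, the upper bound in \eqref{eq:bounds} is below
one. If it fails, $1/\mu-1/\rho\geq1$ and $\underline p=1$.
\end{proof}

Proposition~\ref{prop:below} rests on two inequalities. They say that a pool
cannot be made larger than under a tilted rule without admitting errors at a
definite rate.

\begin{lemma}\label{lem:size}
Take an $\varepsilon$-compatible rule with $R\leq p$. If $\pi\leq1/2$, then
\begin{equation}
 m\leq\pi p+\varepsilon D_R+K_RB,\qquad K_R=\pi/A.
 \label{eq:sizeR}
\end{equation}
For every $\pi$,
\begin{equation}
 1-m\leq(1-\pi)p+\varepsilon D_U+K_UG,\qquad K_U=\max\{2,(1-\pi)/A\}.
 \label{eq:sizeU}
\end{equation}
\end{lemma}

\begin{proof}
Let $n=1-r-y$ and $S=\E[(\theta-\pi)^+]=\E[(\pi-\theta)^+]$. Let
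$\tilde r,\tilde y,\tilde n$ be the averages of $r,y,n$ under the weights
$(\theta-\pi)^+/S$. Then
\begin{equation}
 \E[(\theta-\pi)r]=\E[(\pi-\theta)^+(\tilde r-r)].
 \label{eq:cov}
\end{equation}

Averaging \eqref{eq:ic} over $\theta'$ with these weights gives
$\tilde r-r(\theta)\leq[\varepsilon+y(\theta)-\tilde y]/\theta$. Substitute this
in \eqref{eq:cov}, and use $D_R\geq S/\pi$ and
$m=\E[y]+\pi R+\E[(\theta-\pi)r]$. The result is
\[
 m\leq\pi p+\varepsilon D_R+\E[c_R(\theta)y],\qquad
 c_R(\theta)=\begin{cases}\pi/\theta,&\theta<\pi,\\
 2-\theta/\pi,&\theta\geq\pi.\end{cases}
\]
As $B=\E[(1-\theta)y]$, it suffices to show $c_R(\theta)\leq K_R(1-\theta)$. On
$[a,\pi]$ this is $\theta(1-\theta)\geq A$, which holds because $\pi\leq1/2$. On
$[\pi,1]$ both sides are affine, and the inequality holds at $\pi$ and at $1$.

The same averaging gives
$r(\theta)-\tilde r\leq[\varepsilon+\tilde n-n(\theta)]/(1-\theta)$. Use
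\eqref{eq:cov}, $D_U\leq S/(1-\pi)$ and
$1-m=\E[n]+(1-\pi)R-\E[(\theta-\pi)r]$ to obtain
\[
 1-m\leq(1-\pi)p+\varepsilon D_U+\E[c_U(\theta)n],\qquad
 c_U(\theta)=\begin{cases}(1-\pi)/(1-\theta),&\theta<\pi,\\
 1+(\theta-\pi)/(1-\pi),&\theta\geq\pi.\end{cases}
\]
The ratio $c_U(\theta)/\theta$ is convex on $[a,\pi]$ and monotone on $[\pi,1]$.
It is therefore at most the largest of $(1-\pi)/A$, $1/\pi$ and $2$. If
$\pi\geq1/2$ then $1/\pi\leq2$. If $\pi\leq1/2$ then
$2\leq1/\pi\leq(1-\pi)/A$. So $c_U(\theta)\leq K_U\theta$, and $G=\E[\theta n]$
completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:below}]
With $\varepsilon=\kappa/\widehat V$, the definition of $\widehat V$ is
equivalent to
\begin{equation}
 \widehat V=\frac{1-\mu}{1-\mu p-\varepsilon D}.
 \label{eq:fixed}
\end{equation}
Under the tilted rule the track with review probability $\bar r$ is best for
every author, and her own track falls short of it by at most $\varepsilon$. If
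$\pi\leq1/2$, then $B=0$ and $m=\pi p+\varepsilon D_R$. Otherwise $G=0$ and
$1-m=(1-\pi)p+\varepsilon D_U$. By \eqref{eq:premium} and \eqref{eq:fixed} the
premium is $\widehat V$, and by Lemma~\ref{lem:eq} it arises in equilibrium.

An equilibrium rule with a higher premium is also $\varepsilon$-compatible, so
Lemma~\ref{lem:size} applies to it. We use the following observation. Suppose
$0<x<1$, $e\geq0$, $\omega,K>0$, and
\begin{equation}
 \Pi=\frac{\omega}{1-x}-\frac{e}{x(1-x)},\qquad x\leq x_0+Ke,\qquad
 K\omega x\leq1-x_0.
 \label{eq:obs}
\end{equation}
Then $\Pi\leq\omega/(1-x_0)$, because
\[
 \frac{\omega}{1-x}-\frac{\omega}{1-x_0}
 =\frac{\omega(x-x_0)}{(1-x)(1-x_0)}
 \leq\frac{\omega Ke}{(1-x)(1-x_0)}\leq\frac{e}{x(1-x)}.
\]

(i) Suppose there are costs $\kappa_j\downarrow0$ and equilibrium rules whose
premiums exceed the corresponding $\widehat V$. Their envelopes $W_j$, defined
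as in the proof of Lemma~\ref{lem:offers}, are convex and $1$-Lipschitz. Along a
subsequence they converge uniformly to some $W$. Since $\varepsilon_j\to0$,
every limit point of the tracks of report $\theta$ is a supporting line of $W$
at $\theta$. That line is unique for all but countably many $\theta$, so a
diagonal subsequence converges at every report. The limit rule is $0$-compatible
and, by dominated convergence and \eqref{eq:edge}, has $R\leq p$ and premium at
least $\Pi_0(p)$. By Proposition~\ref{prop:threshold}(i), either $\pi\leq1/2$
and $m_j\to\mu p$, or $\pi\geq1/2$ and $1-m_j\to\mu p$. Also, $p<p^\dagger$ and
\eqref{eq:bounds} give
\begin{equation}
 \mu p/\rho<1-\mu p.
 \label{eq:margin}
\end{equation}

In the first case take $(x,e,\omega,K)=(m_j,B_j,1-\pi,K_R)$ and
$x_0=\mu p+\varepsilon_jD_R$. Here $K\omega=1/\rho$, so \eqref{eq:margin} gives
the last condition in \eqref{eq:obs} for large $j$. In the second case take
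$(x,e,\omega,K)=(1-m_j,G_j,\pi,K_U)$ and $x_0=\mu p+\varepsilon_jD_U$. Here
$K\omega=\max\{2\pi,1/\rho\}$. The last condition in \eqref{eq:obs} again holds
for large $j$, by \eqref{eq:margin} and because
$\mu p(1+2\pi)<\mu(3-2\mu)\leq1$. At $\pi=1/2$, where both cases can occur,
$D_U\leq D_R=D$. So in either case the observation and \eqref{eq:fixed} bound
the premium by $\widehat V$, a contradiction.

(ii) Put $\hat p=p+\varepsilon D_R/\pi$, so that $\widehat V=\Pi_0(\hat p)$. The
tilted rule stamps $\pi\hat p$ good papers, so $\hat p\leq1$. Take any
$\varepsilon$-compatible rule with $R\leq p$. If $m\leq\pi$, apply the
observation with $x=m$ and $x_0=\pi\hat p$. Its last condition follows from
$\pi/\rho\leq1-\pi\hat p$, which is the hypothesis $\widehat V\leq A/\pi^2$.

If $m>\pi$, put $x=1-m$ and $x_0=(1-\pi)\hat p$. Since $\pi\leq1/2$, we have
$D_U/(1-\pi)\leq D_R/\pi$ and $K_U=(1-\pi)/A$. Then \eqref{eq:sizeU} and
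$C=\pi x-G$ give
\[
 C-\widehat Vx(1-x)\leq\pi x-\frac{A}{1-\pi}(x-x_0)^+-\widehat Vx(1-x).
\]
The right side is convex on $[0,x_0]$ and on $[x_0,1-\pi]$. It is zero at $0$.
It is nonpositive at $x_0$, because $\pi/(1-x_0)$ is the unfiltered premium at
capacity $\hat p$. At $1-\pi$ it equals $(1-\hat p)(\pi^2\widehat V-A)\leq0$.
Hence $\Pi\leq\widehat V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:above}]
Let $g$ be the density. Take an optimal rule at $\kappa=0$ with at most two
components, and let $\tau,\gamma,L$ be as in Lemma~\ref{lem:dual}. The rule uses
the screen, so it puts weight $s>0$ on an offer $t^*\in(a,b)$. The value
$\Phi(t)$ of $L$ at offer $t$ is twice continuously differentiable on $(a,b)$,
with
\[
 \Phi'(t)=\int_a^t(\theta-\tau)g(\theta)\,d\theta+w(t),\qquad
 w(t)=[\gamma-t(1-t)]g(t).
\]
As $\Phi'(t^*)=0$, Lemma~\ref{lem:dual}(c) gives $w(t^*)>0$. For any rule, with
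$u=y+\theta r$,
\begin{equation}
 L=\E[(\theta-\tau)u]-\int_a^bw(\theta)r(\theta)\,d\theta.
 \label{eq:L}
\end{equation}

Fix $\xi>0$ and put $\ell=\xi\kappa^{1/3}$ and
$h=\sqrt{2\kappa\ell/s}=\sqrt{2\xi/s}\,\kappa^{2/3}$. First spread the weight
$s$ uniformly over the offers in an interval $J$ of length $\ell$, centred at
$t^*+z\kappa^{2/3}$. Then give each $\theta\in J$ the track that this new
mixture gives to $\max\{\min J,\theta-h\}$. The second step lowers an author's
chance of a stamp by at most $sh^2/(2\ell)=\kappa$ and creates no new track. The
resulting rule is therefore $\kappa$-compatible.

The following expansions as $\kappa\to0$ are uniform for bounded $z$. The first
step changes $L$ by $[s\Phi''(t^*)\xi^2/24+o(1)]\kappa^{2/3}$. The second lowers
$r$ by $sh/\ell$ on $J$, except on an initial segment of length $h=o(\ell)$
where it lowers $r$ by less. By \eqref{eq:L} it raises $L$ by
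$[w(t^*)+o(1)]sh$. In total,
\[
 \Delta L=\left[w(t^*)\sqrt{2s\xi}+\frac{s\Phi''(t^*)}{24}\xi^2+o(1)\right]
 \kappa^{2/3}.
\]
Choose $\xi$ so small that the constant in brackets is positive. The same
expansions show that $H$ and $m$ change by $O(\kappa^{2/3})$, and that
\[
 R=p+[c_1-sg(t^*)z+o(1)]\kappa^{2/3}
\]
for a constant $c_1$ independent of $z$. Since $R$ is continuous in $z$, a
bounded choice of $z$ makes $R=p$. Then $\Delta H-\tau\Delta m=\Delta L$, and by
\eqref{eq:gradient} the premium rises by at least $c\kappa^{2/3}$ for some
$c>0$. Finally $\Pi\leq1$, so the rule is $(\kappa/\Pi)$-compatible and
Lemma~\ref{lem:eq} applies.
\end{proof}

\section{Extensions and limits}

\subsection{A more informative screen can be worse}\label{app:finer}

Let $\pi=p=1/2$ and $\kappa=0$. With equally likely reports $0.1$ and $0.9$,
Proposition~\ref{prop:where} gives $V=0.820$. Now split the failing report into
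two equally likely reports, $0.05$ and $0.15$. By Lemma~\ref{lem:dual}(c), a
separating offer in an optimal rule sets $t$ equal to the best report among its
lottery takers. As in the proof of Proposition~\ref{prop:where}, it remains to
compare mixtures of at most two components with $R=1/2$. Ignoring the screen
gives $0.667$. Offer $0.05$ with weight $2/3$, paired with desk rejection or
offer $1$, gives $0.714$. Offer $0.15$ alone gives $0.782$. So the finer screen
lowers $V$ to $0.782$. The lottery must now satisfy the most optimistic flagged
author, and the others collect the same prize.

\subsection{When a report is cheaper to spoil than to repair}

Suppose that raising a report costs $\kappa$ and lowering it costs anything
between $0$ and $\kappa$. The necessity part of Lemma~\ref{lem:eq} is unchanged,
so all the upper bounds on $V$ stand. Under the tilted rule no author gains from
a lower report if $\pi\leq1/2$ or if the screen is pass--fail.
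Proposition~\ref{prop:below} therefore holds unchanged in those cases. If
authors could not lower a report at all, the journal would have further rules at
its disposal, and the proofs here would not cover them.

\subsection{Authors who know more than the report}

With free repair the submitted report is only a message. Suppose authors also
have private information, and the journal may let them choose among tracks. Then
Section 4 applies with $\theta$ read as the author's belief given all she knows,
provided these beliefs are bounded away from $0$ and $1$. Section 5 does use the
assumption that the report is her only information.

\end{document}
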